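\documentclass[journal,onecolumn,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\cost}{cost}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\ts}{\tilde{\sigma}}
\newcommand{\rh}{\rho^{1/2}}
\newcommand{\sM}{\mathsf{M}}

\allowdisplaybreaks

\begin{document}
\title{Classical Feedback Does Not Increase the Classical Capacity of a Low-Noise Qubit Depolarizing Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that there is a constant $p_0>0$ such that, for every depolarizing probability $p\leq p_0$, the classical capacity of the qubit depolarizing channel assisted by free classical feedback equals its unassisted capacity $1-h_2(p/2)$. The sender and receiver start without shared entanglement, and they may use any number of feedback rounds and quantum memories of any finite size. The converse is a weak converse, and we do not evaluate $p_0$. In the same range of $p$, feedback remains useless if the channel is combined with any amount of erasure or dephasing, or is used alongside a noiseless quantum channel. The proof introduces an information measure on the joint pure state of sender, receiver, and environment. This measure dominates the information held by the receiver and cannot grow under feedback. By complex interpolation, we show that one use of the low-noise channel raises it by at most the unassisted capacity.
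\end{abstract}

\section{Introduction}

Shannon showed that the capacity of a memoryless classical channel is the same with and without feedback \cite{S56}. For a quantum channel the question is more delicate, even when the message and the feedback are both classical. Early channel uses can distribute entanglement, feedback can help to distill it, and later channel uses can spend it on dense coding. Bennett \textit{et al.} proposed channels for which this strategy pays off \cite{BDSS06}, and Smith and Smolin proved that the gain can be arbitrarily large \cite{SS09}.

Shannon's conclusion is known to survive for some special quantum channels. Bowen and Nagarajan proved it for entanglement-breaking channels \cite{BN05}. Ding, Quek, Shor, and Wilde bounded the feedback-assisted capacity by the maximum average output entropy, which settled the erasure and pure-loss bosonic channels \cite{DQSW19}. Neither result settles the qubit depolarizing channel
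\begin{equation}
\mathcal{N}_p(\rho)=(1-p)\rho+p\Tr\{\rho\}\,I/2
\end{equation}
at low noise. This channel transmits entanglement at a rate close to one, and it adds entropy to every pure input. Its unassisted classical capacity is $1-h_2(p/2)$, where $h_2$ is the binary entropy \cite{K03}, while comparison with the erasure channel gives only the bound $1-p$. Ding \textit{et al.} found further upper bounds and asked whether feedback can increase the capacity of the depolarizing channel \cite{DKQSWW23}. Wilde recently sharpened the method of \cite{DQSW19} by means of the entanglement of formation. This determined the capacity of flagged mixtures of noiseless and entanglement-breaking channels, and it narrowed the gap for the depolarizing channel without closing it \cite{W26}. Unassisted capacities of low-noise channels have also been studied recently \cite{LNC26,LNQ26}.

Our main result answers the question of \cite{DKQSWW23} for qubits at low noise. There is a constant $p_0>0$ such that the classical capacity assisted by classical feedback is
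\begin{equation}
C_{\mathrm{FB}}(\mathcal{N}_p)=1-h_2(p/2)\qquad\text{for all }0\leq p\leq p_0 .
\end{equation}
The constant $p_0$ does not depend on the blocklength, the number of feedback rounds, or the dimensions of the memories. Our estimates are not optimized, and the value of $p_0$ that they would give is very small. We make no claim for larger $p$ or for higher dimensions.

As in \cite{DQSW19,W26}, we follow a single quantity through the protocol, showing that feedback cannot raise it and bounding the effect of each channel use. The quantities in those works add an entanglement measure to the receiver's information about the message. Ours is defined instead through decompositions of the purified state into product vectors of sender, receiver, and environment. This lets the entropy that flows into the environment be subtracted in full. The main difficulty is that a measurement by the receiver can entangle the sender with the environment, an effect whose entropic cost was analyzed in \cite{LPSW05}. A later channel use can then add less than $h_2(p/2)$ to the entropy of the environment. Such a use also destroys entanglement between sender and environment, and our estimates show that at low noise this second effect compensates for the first.

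The paper proceeds as follows. Section~\ref{sec:protocol} defines the protocols, and Section~\ref{sec:purified} purifies them. Section~\ref{sec:measure} introduces the information measure and the lemmas that we need about it. Section~\ref{sec:main} proves the capacity theorem, and Section~\ref{sec:examples} applies the argument to related channels. Section~\ref{sec:conclusion} concludes. The appendices contain the estimates for a single channel use.

\section{Protocol for classical communication assisted by classical feedback}
\label{sec:protocol}

We use the model of \cite{DQSW19} without an energy constraint. All systems have finite but otherwise unrestricted dimension. The sender Alice holds a message $W$ that is uniform on $\{1,\ldots,M\}$. She and the receiver Bob begin in a product state, and Bob's state does not depend on $W$.

Each of the $n$ rounds has three stages. Bob applies a quantum instrument to everything in his laboratory and sends the classical outcome to Alice. Alice applies an encoding channel, which may depend on $W$, to her memory and this outcome, obtaining a new memory and a channel input. She then transmits the input through $\mathcal{N}$. After the last round Bob measures his laboratory to obtain an estimate $\hat{W}$. Shared randomness is included in this model, because Bob can generate it and send it back.

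We call this an $(n,M,\varepsilon)$ protocol if $\Pr\{\hat{W}\neq W\}=\varepsilon$. The capacity $C_{\mathrm{FB}}(\mathcal{N})$ is the supremum of the rates $\liminf_n\frac{1}{n}\log_2M$ over sequences of protocols with $\varepsilon\to0$.

\section{Purified protocol}
\label{sec:purified}

Let $U_0=I,U_1,U_2,U_3$ be the Pauli matrices, and put $q_0=1-3p/4$ and $q_1=q_2=q_3=p/4$. An isometric extension of $\mathcal{N}_p$ is
\begin{equation}
V_{A\to BE'}=\sum_{j=0}^3\sqrt{q_j}\,U_j\otimes|j\rangle_{E'} .
\end{equation}
We give all environment systems to a third party, Eve, together with a copy of every feedback message. Alice and Bob keep the systems that purify their own states and operations.

For each fixed message $w$, the three parties then share a pure state $\psi^w$ at all times. It starts as a product state and evolves by steps of three kinds:
\begin{enumerate}
\item[(i)] Alice applies an isometry, which may depend on $w$.
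\item[(ii)] Bob applies an instrument and announces the outcome. This is the isometry $\sum_fK_f\otimes|f\rangle|f\rangle|f\rangle$, where the $K_f$ act on Bob's laboratory, $\sum_fK_f^\dag K_f=I$, and each party receives one copy of $f$.
\item[(iii)] The isometry $V$ acts on a qubit $A$ of Alice, with $B$ going to Bob and $E'$ to Eve.
\end{enumerate}

Alongside $\psi^w$ we follow a reference state $Q$ on Bob's laboratory. Initially $Q$ is Bob's actual state. Step (i) leaves it unchanged, step (ii) replaces it by $\sum_fK_fQK_f^\dag\otimes|f\rangle\langle f|$, and step (iii) replaces it by $Q\otimes I_B/2$. The state $Q$ never depends on $w$.

\section{Information measure for analysis of protocol}
\label{sec:measure}

In this section and in the appendices logarithms are natural, and $h$ is the binary entropy in nats. We write $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt, and trace norms.

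Let $Q\geq0$ act on Bob's laboratory. We call a vector $\chi$ of Alice, Bob, and Eve \emph{$Q$-bounded} if it is a finite sum
\begin{equation}
\chi=\sum_x\alpha_x\otimes\beta_x\otimes\eta_x,\qquad
\|\alpha_x\|=1,\qquad\sum_x|\beta_x\rangle\langle\beta_x|\leq Q,\qquad\sum_x|\eta_x\rangle\langle\eta_x|\leq I .
\label{eq:bounded}
\end{equation}
Factorizations of this form describe the maximal operator space over Alice's Hilbert space \cite{P96}. The information measure is
\begin{equation}
\Gamma(\psi\Vert Q)\equiv\inf\left\{R:\ \text{there are $e^{mR}Q^{\otimes m}$-bounded vectors $\chi_m$ with }\|\chi_m-\psi^{\otimes m}\|\to0\right\}.
\end{equation}

We first show that it dominates the relative entropy between Bob's state and the reference.

\begin{lemma}
\label{lem:dominates}
If $\psi_B$ is Bob's reduced state and $Q$ is a state, then $D(\psi_B\Vert Q)\leq\Gamma(\psi\Vert Q)$.
\end{lemma}

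\begin{proof}
In \eqref{eq:bounded} the map $|x\rangle\mapsto\eta_x$ is a contraction. Hence every vector $v$ of Bob satisfies
$\|\langle v|\chi\rangle\|^2\leq\sum_x|\langle v|\beta_x\rangle|^2$, and so $\chi_B\leq Q$. Let $R>\Gamma(\psi\Vert Q)$. Every sequence of tests $T_m$ with $\Tr\{T_m\psi_B^{\otimes m}\}\to1$ then obeys $e^{mR}\Tr\{T_mQ^{\otimes m}\}\geq1-o(1)$. By the quantum Stein lemma \cite{HP91}, for each $R'<D(\psi_B\Vert Q)$ there are such tests with $\Tr\{T_mQ^{\otimes m}\}\leq e^{-mR'}$. Therefore $R\geq D(\psi_B\Vert Q)$.
\end{proof}

The next lemma covers the free steps, as well as a noiseless channel.

\begin{lemma}
\label{lem:free}
Steps (i) and (ii) do not increase $\Gamma(\psi\Vert Q)$. If Alice hands a $d$-dimensional system to Bob and $Q$ is replaced by $Q\otimes I/d$, then $\Gamma$ increases by at most $\ln d$.
\end{lemma}

\begin{proof}
The $m$th tensor power of each operation is an operation of the same kind, so it is enough to transform \eqref{eq:bounded}. Step (i) changes only the $\alpha_x$. Step (ii) gives
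\begin{equation}
\sum_{x,f}(\alpha_x\otimes|f\rangle)\otimes(K_f\beta_x\otimes|f\rangle)\otimes(\eta_x\otimes|f\rangle),
\end{equation}
which is bounded by the updated reference. For the last statement, take Schmidt decompositions $\alpha_x=\sum_j\sqrt{\mu_{xj}}\,\alpha_{xj}\otimes e_{xj}$, with $e_{xj}$ in the transferred system. The terms $\alpha_{xj}\otimes(\beta_x\otimes e_{xj})\otimes\sqrt{\mu_{xj}}\,\eta_x$ show that the new vector is $(Q\otimes I)$-bounded.
\end{proof}

The analysis of step (iii) needs some notation. We identify the qubits $A$ and $B$. An operator $\Omega:A\otimes E\to B\otimes K$ then has a unique expansion $\Omega=\sum_jU_j\otimes\Omega_j$ with $\Omega_j:E\to K$. For $\gamma\in\mathbb{C}$ put
\begin{equation}
\Omega^{(\gamma)}\equiv\Omega-(1-\gamma)\,I\otimes\Omega_0 .
\end{equation}
Let $\mathcal{S}$ be the set of operators $\sigma$ on $A\otimes E$ with $0\leq\sigma\leq I$ and $\Tr_A\sigma=I_E$. For $\sigma\in\mathcal{S}$ we write $\ts\equiv I-\sigma$ and define
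\begin{equation}
\cost_\gamma(\Omega,\sigma)\equiv\|\Omega\,\sigma^{1/2}\|_2^2+\tfrac{11}{4}\,\|\Omega^{(\gamma)}\ts^{1/2}\|_2^2 .
\label{eq:cost}
\end{equation}
This quantity bounds the price of splitting the output of $\Omega$ into product vectors. In the following lemma $E$ is trivial, so that $\mathcal{S}$ is the set of qubit states.

\begin{lemma}
\label{lem:qubit}
Let $\Omega:A\to B\otimes K$ and $|\gamma|\leq1/100$, and let $\alpha\in A'\otimes A$ be a unit vector with reduced state $\alpha_A$. Then $\Omega\alpha$ is a finite sum $\sum_y\alpha_y\otimes\beta_y\otimes\eta_y$ in $A'\otimes B\otimes K$ with
\begin{equation}
\|\alpha_y\|=1,\qquad\sum_y|\beta_y\rangle\langle\beta_y|\leq I,\qquad\sum_y\|\eta_y\|^2\leq\cost_\gamma(\Omega,\alpha_A).
\end{equation}
\end{lemma}

\begin{proof}
The statement is invariant under a simultaneous change of basis of $A$ and $B$. So let $\alpha=\sqrt{\mu_0}|00\rangle+\sqrt{\mu_1}|11\rangle$ with $\mu_0\geq\mu_1$, and write
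\begin{equation}
\Omega|0\rangle=|0\rangle\otimes w_0+|1\rangle\otimes v_0,\qquad\Omega|1\rangle=|0\rangle\otimes v_1+|1\rangle\otimes w_1 .
\end{equation}
If $\mu_1=0$, the first expression is already a suitable decomposition. Otherwise put $c=(1-\gamma)/(1+\gamma)$, and define $k\in(0,1)$ by $(1-k)/k=\frac85|c|^2\mu_1/\mu_0$. With $z$ running over the cube roots of unity,
\begin{multline}
\Omega\alpha=\frac13\sum_z\left(\sqrt{\mu_0}|0\rangle+\bar{z}c\sqrt{k\mu_1}|1\rangle\right)\otimes\left(|0\rangle+z\sqrt{k}|1\rangle\right)\otimes\left(w_0+\frac{\bar{z}v_0}{\sqrt{k}}+\frac{zv_1}{c\sqrt{k}}\right)\\
+|1\rangle\otimes\sqrt{1-k}\,|1\rangle\otimes\sqrt{\frac{\mu_1}{1-k}}\,(w_1-kcw_0).
\end{multline}
Share the factor $1/3$ equally between the second and third vectors, and move the norm of the first vector to the third. Then $\sum_y|\beta_y\rangle\langle\beta_y|=I$, and
\begin{align}
\sum_y\|\eta_y\|^2&=(\mu_0+k|c|^2\mu_1)\left(\|w_0\|^2+\frac{\|v_0\|^2+|c|^{-2}\|v_1\|^2}{k}\right)+\frac{\mu_1\|w_1-kcw_0\|^2}{1-k}\notag\\
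&=\mu_0\|w_0\|^2+\mu_1\|w_1\|^2+\frac{5\mu_0}{8|c|^2}\|w_1-cw_0\|^2+\left(\mu_0+\tfrac{13}{5}|c|^2\mu_1\right)\left(\|v_0\|^2+|c|^{-2}\|v_1\|^2\right).
\end{align}
On the other hand, $\Omega^{(\gamma)}|1\rangle=|0\rangle\otimes v_1+\frac{1+\gamma}{2}|1\rangle\otimes(w_1-cw_0)$ and $\|\Omega^{(\gamma)}|0\rangle\|\geq\|v_0\|$. Therefore
\begin{multline}
\cost_\gamma(\Omega,\alpha_A)\geq\mu_0\|w_0\|^2+\mu_1\|w_1\|^2+\tfrac{11}{16}|1+\gamma|^2\mu_0\|w_1-cw_0\|^2\\
+\left(\mu_0+\tfrac{11}{4}\mu_1\right)\|v_0\|^2+\left(\mu_1+\tfrac{11}{4}\mu_0\right)\|v_1\|^2 .
\end{multline}
Comparing coefficients proves the claim, because $|c|^{\pm2}\leq1.05$, $|1-\gamma|^2\geq0.98$, and $\mu_1\leq\mu_0$.
\end{proof}

Now let $\psi$ be the state just before a channel use. Let $E$ be Eve's laboratory, $\varrho$ the reduced state of $\psi$ on $AE$, and $\omega$ the reduced state of $V\psi$ on $K\equiv E'\otimes E$. The next lemma reduces the channel step to the construction of two analytic families of operators. Its proof uses complex interpolation \cite{BL76}, which has been applied to entropy inequalities in, for example, \cite{B13,SBT17}.

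\begin{lemma}
\label{lem:interp}
Let $\Xi(s)$ and $F(s)$ be operators on $K$ and on $A\otimes E$, respectively. Suppose that they are analytic near the strip $0\leq\re s\leq1$ and bounded on it, with $\Xi(0)=\omega^{1/2}$ and $F(0)=I$. Put
\begin{equation}
\Omega(s)\equiv\Xi(s)VF(s),\qquad\xi\equiv2\re\left(\Tr\{\Xi(0)^\dag\Xi'(0)\}+\Tr\{\varrho F'(0)\}\right).
\end{equation}
Suppose also that $c\in\mathbb{R}$ and $r\geq0$ are such that, for every real $t$:
\begin{enumerate}
\item[(a)] $\Omega(it)=\Xi_tV_t$ for a contraction $V_t:A\otimes E\to B\otimes K$ and an operator $\Xi_t$ on $K$ with $\|\Xi_t\|_2^2\leq e^{r(\cosh t-1)}$;
\item[(b)] there is a $\gamma$ with $|\gamma|\leq1/100$ such that $\cost_\gamma(\Omega(1+it),\sigma)\leq e^{c+r\cosh t}$ for all $\sigma\in\mathcal{S}$.
\end{enumerate}
Then
\begin{equation}
\Gamma(V\psi\Vert Q\otimes I/2)\leq\Gamma(\psi\Vert Q)+\ln2+c-\xi+2r .
\label{eq:interp}
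\end{equation}
\end{lemma}

\begin{proof}
Fix $\tau>0$ and $R>\Gamma(\psi\Vert Q)$, and let $\chi_m$ be the corresponding approximations of $\psi^{\otimes m}$. Put $c'=c-\xi+2r+3\tau$ and
\begin{equation}
\hat{\Omega}(s)=e^{r(1-\cos s)-(\xi/2-\tau)s}\,\Omega(s),\qquad Z_m(s)=\hat{\Omega}(s)^{\otimes m}\chi_m .
\end{equation}
We regard these vectors as matrices whose rows are indexed by $K^{\otimes m}$. Let $\mathcal{C}_m$ be the set of finite sums $\sum_x\alpha_x\otimes\beta_x\otimes\eta_x$ with
\begin{equation}
\|\alpha_x\|=1,\qquad\sum_x|\beta_x\rangle\langle\beta_x|\leq e^{mR}(Q\otimes I)^{\otimes m},\qquad\sum_x\|\eta_x\|^2\leq e^{mc'} .
\end{equation}
This set is convex, and it is closed under multiplication by scalars of modulus at most one.

\emph{The two boundary lines.} By (a) and the Cauchy--Schwarz inequality, $\|Z_m(it)\|_1\leq\|\chi_m\|$. We claim that $Z_m(1+it)\in\mathcal{C}_m$. Write $\hat{\Omega}=\hat{\Omega}(1+it)$. Since $2\cos1>1$, condition (b) gives $\cost_\gamma(\hat{\Omega},\sigma)\leq e^{c'-\tau}$ on $\mathcal{S}$. For a qubit state $\pi$ define
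\begin{equation}
C_\pi=\Tr_A\{\pi\,\hat{\Omega}^\dag\hat{\Omega}\}+\tfrac{11}{4}\Tr_A\{(I-\pi)\,\hat{\Omega}^{(\gamma)\dag}\hat{\Omega}^{(\gamma)}\}.
\end{equation}
If $\{\Lambda_x\}$ is a POVM on $E$, then $\sum_x\pi_x\otimes\Lambda_x\in\mathcal{S}$, and so $\sum_x\Tr\{\Lambda_xC_{\pi_x}\}\leq e^{c'-\tau}$. By the duality for optimal measurements \cite{YKL75}, the maximum of this sum over POVMs equals $\min\{\Tr Y:Y\geq C_{\pi_x}\text{ for all }x\}$. By compactness, there is thus an invertible $Y$ with $\Tr Y\leq e^{c'}$ and $Y\geq C_\pi$ for all $\pi$.

Lemma~\ref{lem:qubit} now shows that $\hat{\Omega}Y^{-1/2}$ maps any product vector $\alpha\otimes\eta$ with $\|\alpha\|=1$ to a sum $\sum_y\alpha_y\otimes\beta_y\otimes\eta_y$ with $\|\alpha_y\|=1$, $\sum_y|\beta_y\rangle\langle\beta_y|\leq I$, and $\sum_y\|\eta_y\|^2\leq\|\eta\|^2$. Here $\alpha$ and $\eta$ may include any further systems of Alice and Eve. Apply this to the $m$ copies one after another, starting from $\alpha_x\otimes(Y^{1/2})^{\otimes m}\eta_x$ for each term of $\chi_m$. The squared norms of Eve's final vectors sum to at most $\sum_x\langle\eta_x|Y^{\otimes m}|\eta_x\rangle\leq(\Tr Y)^m$, which proves the claim.

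\emph{An interior point.} If $v(s)$ is a differentiable curve of vectors with $\|v(0)\|=1$ and $\ell>0$ is fixed, then computing norms and inner products gives
\begin{equation}
\big\|v(\ell/m)^{\otimes m}-e^{\ell\langle v(0)|v'(0)\rangle}v(0)^{\otimes m}\big\|\to0 .
\end{equation}
We apply this to $F(s)\psi$, and to $\Xi(s)$ with the Hilbert--Schmidt norm. Since $\|F(\ell/m)\|^m$ stays bounded, the Cauchy--Schwarz inequality shows that $e^{-\ell\tau}Z_m(\ell/m)$ equals $(\omega^{1/2}V\psi)^{\otimes m}$, up to a phase and an error that vanishes in trace norm. The Poisson formula for the strip expresses $Z_m(\ell/m)$ as an average of boundary values. Hence $(\omega^{1/2}V\psi)^{\otimes m}$ lies within trace distance $e^{-\ell\tau}+o(1)$ of $\mathcal{C}_m$. As $\ell$ is arbitrary, this distance tends to zero.

\emph{Removing the weight.} We finish with a filter on Eve's side, similar to the one in \cite{DR09}. Write $\Psi=(V\psi)^{\otimes m}$ and $\omega_m=\Psi\Psi^\dag=\omega^{\otimes m}$. We have found vectors $\omega_m^{1/2}\Psi+N_m\in\mathcal{C}_m$ with $\|N_m\|_1\to0$. Using their decompositions, define
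\begin{equation}
S=(N_mN_m^\dag)^{1/2}+\frac{e^{-mc'}}{m}\sum_x|\eta_x\rangle\langle\eta_x|,\qquad G=(\omega_m+S)^{-1/2},
\end{equation}
where the inverse is taken on the support. Then $\Tr S\to0$. Every $S'$ with $0\leq S'\leq S$ satisfies $GS'G\leq I$, and hence $\|GS'\|_2^2\leq\Tr S'$. In particular $\|GN_m\|_2^2\leq\Tr S$. The Powers--St{\o}rmer inequality $\|X^{1/2}-Y^{1/2}\|_2^2\leq\|X-Y\|_1$ \cite{PS70} gives
\begin{equation}
\|G\omega_m^{1/2}\Psi-\Psi\|_2=\|G\omega_m-\omega_m^{1/2}\|_2\leq\|(\omega_m+S)^{1/2}-\omega_m^{1/2}\|_2+\|GS\|_2\leq2\sqrt{\Tr S}.
\end{equation}
So $G(\omega_m^{1/2}\Psi+N_m)$ approximates $\Psi$. Because $\sum_xG|\eta_x\rangle\langle\eta_x|G\leq me^{mc'}I$, this vector is $me^{m(R+c')}(Q\otimes I)^{\otimes m}$-bounded. Letting $\tau\to0$ and $R\to\Gamma(\psi\Vert Q)$ gives \eqref{eq:interp}.
\end{proof}

In Appendices~\ref{app:construction} and \ref{app:cost} we construct suitable families for every state $\varrho$, with estimates that do not depend on the dimension of $E$. The result is the following lemma.

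\begin{lemma}
\label{lem:channel}
There is a constant $p_0>0$ such that, for all $p\in[0,p_0]$, all pure states $\psi$, and all reference states $Q$, step (iii) satisfies
\begin{equation}
\Gamma(V\psi\Vert Q\otimes I/2)\leq\Gamma(\psi\Vert Q)+\ln2-h(p/2).
\end{equation}
\end{lemma}

\section{Capacity of the low-noise depolarizing channel}
\label{sec:main}

Lemmas~\ref{lem:free} and \ref{lem:channel} account for every step of the purified protocol, and together they give the main result.

\begin{theorem}
\label{thm:main}
Let $0\leq p\leq p_0$, with $p_0$ as in Lemma~\ref{lem:channel}. Every $(n,M,\varepsilon)$ protocol of the form in Section~\ref{sec:protocol} for the qubit depolarizing channel $\mathcal{N}_p$ satisfies
\begin{equation}
(1-\varepsilon)\log_2M\leq n\left[1-h_2(p/2)\right]+h_2(\varepsilon).
\label{eq:main}
\end{equation}
Consequently $C_{\mathrm{FB}}(\mathcal{N}_p)=1-h_2(p/2)$.
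\end{theorem}

\begin{proof}
Fix a message $w$. The initial state is a product vector whose part in Bob's laboratory is $Q$, and so initially $\Gamma(\psi^w\Vert Q)\leq0$. By Lemmas~\ref{lem:free} and \ref{lem:channel}, just before Bob's last measurement we have
\begin{equation}
\Gamma(\psi^w\Vert Q)\leq n\left[\ln2-h(p/2)\right].
\end{equation}
Let $\hat{B}$ denote Bob's laboratory at that time. Since $Q$ does not depend on $w$, data processing and Lemma~\ref{lem:dominates} give
\begin{equation}
I(W;\hat{W})\leq I(W;\hat{B})\leq\frac1M\sum_wD(\psi^w_{\hat{B}}\Vert Q)\leq n\left[\ln2-h(p/2)\right].
\label{eq:mi}
\end{equation}
Converting to bits and applying Fano's inequality proves \eqref{eq:main}. For achievability, Alice sends computational basis states and Bob measures in that basis. This produces a binary symmetric channel with crossover probability $p/2$.
\end{proof}

\section{Examples}
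\label{sec:examples}

Throughout this section $p\leq p_0$. In each example the stated rate is achieved by basis states without feedback, so only the converse needs an argument.

Suppose first that the output of $\mathcal{N}_p$ is replaced by an erasure flag with probability $q\in[0,1]$. The erasure pattern is independent of the message, so conditioning on it cannot decrease $I(W;\hat{W})$. For a fixed pattern, an erased use is simulated by steps (i) and (ii), with Alice keeping her qubit and Bob preparing the flag. Hence \eqref{eq:mi} holds with $n$ replaced by the number of unerased uses. Averaging over the pattern shows that the feedback-assisted capacity is $(1-q)[1-h_2(p/2)]$. The case $p=0$ is the qubit erasure result of \cite{DQSW19}.

Next consider a Pauli channel with probabilities $q_X=q_Y=p/4$ and $q_I,q_Z\geq p/4$. It is a dephasing channel followed by $\mathcal{N}_p$. Alice can absorb the dephasing into her encoder, so the feedback-assisted capacity is again $1-h_2(p/2)$.

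Finally, let each use of $\mathcal{N}_p$ be accompanied by a noiseless channel of dimension $d$. Adding the last statement of Lemma~\ref{lem:free} to the proof of Theorem~\ref{thm:main} gives
\begin{equation}
C_{\mathrm{FB}}(\mathcal{N}_p\otimes\operatorname{id}_d)=1-h_2(p/2)+\log_2d .
\end{equation}
Using $\mathcal{N}_p$ to distribute entanglement therefore brings no gain, even when a perfect channel is available for dense coding.

\section{Conclusion}
\label{sec:conclusion}

We have shown that classical feedback leaves the classical capacity of the qubit depolarizing channel unchanged for all sufficiently small $p$. Three questions remain outside the scope of the proof: whether the equality holds for every $p$, whether it holds in every dimension, and whether the capacity obeys a strong converse. Lemmas~\ref{lem:dominates}--\ref{lem:interp} place no restriction on the noise, so better choices of $\Xi$ and $F$ would enlarge the range of $p$ directly.

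\appendices

\section{Proof of Lemma~\ref{lem:channel}}
\label{app:construction}

The case $p=0$ is contained in Lemma~\ref{lem:free}. For $p>0$ put
\begin{equation}
b=p/2,\qquad a=1-b,\qquad\lambda=a-b,\qquad L=\ln(a/b),
\end{equation}
so that $h(b)=bL-\ln a$. We take $p$ small, so $L$ is large. The symbols $\lesssim$ and $O(\cdot)$ involve only absolute constants. The symbol $o(x)$ denotes a quantity of modulus at most $x$ times a function of $p$ alone that tends to zero with $p$. In particular, all estimates are uniform in $\dim E$, $\varrho$, $\sigma$, and $t$.

The family $\Xi$ will give extra weight to the part of the error that Eve cannot predict from $E$. The family $F$ is a weak filter that accounts for entanglement between $A$ and $E$. Both are built from the spectral decomposition of Eve's state.

\subsection{Multipliers}

Let $\rho=\Tr_A\varrho$. Projecting Eve's vectors in \eqref{eq:bounded} onto a subspace preserves boundedness, so we may assume that $\rho$ is invertible. We also write $\rho$ for $I_A\otimes\rho$. Define
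\begin{equation}
P=\rho^{-1/2}\varrho\,\rho^{-1/2}.
\end{equation}
Then $P\geq0$ and $\Tr_AP=I$. Every positive operator $Y$ on $A\otimes E$ satisfies $Y\leq2I_A\otimes\Tr_AY$, so $\|P\|\leq2$.

Let $r_i$ be the eigenvalues of $\rho$, let $P_{ij}$ be the $2\times2$ blocks of $P$ in an eigenbasis, and put $\nu_{ij}=\ln(r_i/r_j)$. For a function $f(\nu)$, let $f[P]$ be the operator with blocks $f(\nu_{ij})P_{ij}$. It is Hermitian if $f(-\nu)=\overline{f(\nu)}$. Let $\mu$ be the symmetric measure that places mass $\frac12(r_i+r_j)\|P_{ij}\|_2^2$ at $\nu_{ij}$ for each pair $(i,j)$. We use the notation
\begin{equation}
\langle Y,Z\rangle=\tfrac12\Tr\{Y^\dag(\rho Z+Z\rho)\},\qquad\|Y\|_\rho^2=\langle Y,Y\rangle,\qquad\ch=\cosh(\nu/2).
\end{equation}
Expanding in blocks gives, for Hermitian $Y$,
\begin{align}
\langle f[P],g[P]\rangle&=\int\bar{f}g\,d\mu,&\|\rh f[P]\|_2^2&=\int|f|^2\frac{e^{\nu/2}}{\ch}\,d\mu,\label{eq:m1}\\
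\Tr\{Y\rh f[P]\rh\}&=\langle Y,(f/\ch)[P]\rangle,&\Tr\{Y\rho f[P]\}&=\langle Y,(e^{\nu/2}f/\ch)[P]\rangle.\label{eq:m2}
\end{align}
If $f(\nu)=\int\hat{f}(x)e^{ix\nu}dx$, then $f[P]=\int\hat{f}(x)\rho^{ix}P\rho^{-ix}dx$. Hence
\begin{equation}
\|f[P]\|\leq2\|\hat{f}\|_{L^1}\lesssim\|f\|_{L^2(\mathbb{R})}+\|f'\|_{L^2(\mathbb{R})}.
\label{eq:m3}
\end{equation}

We fix two cutoffs and a weight:
\begin{gather}
\nu_1=L-11\ln L,\qquad\nu_2=L-\tfrac12\ln L,\\
m_i(\nu)=\min\{1,\max\{0,\nu_i+1-|\nu|\}\},\qquad k(\nu)=(1-m_1(\nu))\min\{1,e^{\nu_2-|\nu|}\}.
\end{gather}
Note that $0\leq m_2-m_1\leq ek$. Put
\begin{equation}
P_1=m_1[P],\qquad P_2=m_2[P],\qquad X=e^{-\nu^2}[P],\qquad\hat{X}=\rh X\rho^{-1/2}=e^{\nu/2-\nu^2}[P].
\end{equation}
Since $|\hat{m}_i(x)|\lesssim\min\{L,|x|^{-1},x^{-2}\}$, \eqref{eq:m3} gives $\|P_i\|\lesssim\ln L$. It also gives $\|X\|,\|\hat{X}\|\lesssim1$.

\subsection{Small parameters}

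For $\sigma\in\mathcal{S}$ define
\begin{gather}
\delta=1-\int m_1\,d\mu,\qquad y=\int k\,d\mu,\qquad D=\Tr\{\ts\varrho\},\qquad\kappa=\min_{\tau\in\mathcal{S}}\left(\Tr\{\rho\tau\tilde{\tau}\}+\|\tau-P_1\|_\rho^2\right),\\
d=D+|\delta|+y,\qquad\vartheta=bL^{1/4},\qquad\Delta=bD+bL(|\delta|+\kappa)+\vartheta y .
\end{gather}
Only $D$, $d$, and $\Delta$ depend on $\sigma$, and we write $D_0$, $d_0$, and $\Delta_0$ for their minima over $\mathcal{S}$. The final inequality will hold with a margin proportional to $\Delta_0$, and this margin will absorb all errors. We often use that
\begin{equation}
bd\leq\Delta,\qquad b|\delta|+b\sqrt{d(\kappa+y)}=o(\Delta).
\label{eq:absorb}
\end{equation}

Because $\Tr\{\rho\sigma\}=1$, every Hermitian $Y$ satisfies
\begin{equation}
2(1-\langle\sigma,Y\rangle)=\Tr\{\rho\sigma\ts\}+\|\sigma-Y\|_\rho^2+1-\|Y\|_\rho^2 .
\label{eq:square}
\end{equation}
Take $Y=(1/\ch)[P]$. The left side is then $2D$ by \eqref{eq:m2}. Moreover $(1-m_1)/\ch^2\leq k$, so $1-\|Y\|_\rho^2\geq\delta-y+\int m_1\tanh^2(\nu/2)\,d\mu$. We obtain
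\begin{equation}
\Tr\{\rho\sigma\ts\}+\|\sigma-(1/\ch)[P]\|_\rho^2\leq2d,\qquad\int w\,d\mu\lesssim d_0,\quad\text{where }w(\nu)=\min\{\nu^2,1,e^{\nu_2-|\nu|}\}.
\label{eq:small}
\end{equation}
For the second bound we chose $\sigma$ to minimize $D$ and used $w\lesssim m_1\tanh^2(\nu/2)+k$.

It follows that $\|f[P]\|_\rho\lesssim\sqrt{d_0}$ whenever $|f|^2\lesssim w$. So $X$, $\hat{X}$, $P_1$, $P_2$, and $(1/\ch)[P]$ are within $O(\sqrt{d_0})$ of one another in $\|\cdot\|_\rho$, and within $O(\sqrt{d})$ of $\sigma$. This also gives $\kappa\lesssim d_0$ and $\Delta\lesssim bLd$.

Write $Y\approx Z$ if $\|Y-Z\|_2\lesssim\sqrt{d}$. This relation is preserved by adjoints and by multiplication with operators of norm $O(1)$. Using $\rh X=\hat{X}\rh$, we have shown that
\begin{equation}
Y\rh\approx\rh Z\quad\text{for all }Y,Z\in\{\sigma,X,\hat{X},P_1,P_2\},\qquad\rh(\sigma\ts)^{1/2}\approx0 .
\label{eq:approx}
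\end{equation}
In particular,
\begin{equation}
\rh X^2\approx\rh X,\qquad\rh(X-I)\sigma^{1/2}\approx0,\qquad\rh X\ts^{1/2}\approx0 .
\label{eq:approx2}
\end{equation}

\subsection{The family $\Xi$}

Define $J_j=q_j^{-1/2}\omega^{1/2}(|j\rangle\otimes\rho^{-1/2})$, which maps $E$ to $K$. Then $J_i^\dag J_j=\Tr_A\{U_iPU_j\}$. Put $J=I\otimes J_0$ and $\sM=\frac12\sum_jU_j\otimes J_j$. The Pauli expansion $P=\frac12\sum_jU_j\otimes\Tr_A\{PU_j\}$ gives
\begin{equation}
J^\dag J=I,\qquad J^\dag\sM=P,\qquad\sM^\dag\sM=2P,\qquad\omega^{1/2}V=(\lambda J+b\sM)\rh .
\end{equation}
Thus $\sM-JP$ has range orthogonal to that of $J$, and $(\sM-JP)^\dag(\sM-JP)=2P-P^2$. Define
\begin{align}
\varphi_s&=m_1+(m_2-m_1)e^{s\nu_1/2}+(1-m_2)e^{sL/2},\\
\Phi(s)&=\left[\lambda J+bJ\varphi_s[P]+be^{sL/2}(\sM-JP)\right]\rh .
\label{eq:Phi}
\end{align}
Expand $\Phi(s)=\sum_jU_j\otimes\Phi_j(s)$ and set $\Xi(s)=\sum_jq_j^{-1/2}\langle j|\otimes\Phi_j(s)$. Then $\Xi(s)V=\Phi(s)$ and $\Xi(0)=\omega^{1/2}$.

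Since $\varphi_s(0)=1$, we have $\Phi_0(s)=q_0J_0\rh$ for all $s$. The other three components have the common weight $q_j=b/2$. Using also $\Tr\{\rho(2P-P^2)\}=2-\int d\mu$, we find
\begin{equation}
\Tr\{\Xi(s)^\dag\Xi(s')\}=\lambda+b\int\overline{\varphi_s}\,\varphi_{s'}\,d\mu+be^{(\bar{s}+s')L/2}\left(2-\int d\mu\right).
\end{equation}
As $|\varphi_{it}|\leq1$, this shows that $\|\Xi(it)\|_2\leq1$. Differentiating gives
\begin{equation}
2\Tr\{\Xi(0)^\dag\Xi'(0)\}=bL(1+\delta)-11b\ln L\int(m_2-m_1)\,d\mu=bL(1+\delta)+o(\Delta_0).
\label{eq:gainXi}
\end{equation}

\subsection{The family $F$}

Let $\theta=bL/2$ if $\delta\geq0$, and $\theta=2bL$ if $\delta<0$. Let $\bar{\nu}$ be the point of $[-\nu_2,\nu_2]$ closest to $\nu$. Put $g(s)=L^2\tan(s/L^2)$, so that $|g|\lesssim L^2$ and $\re g\geq0$ on the strip. Define
\begin{gather}
F(s)=F_0(I+H),\qquad F_0=e^{\theta g(s)(X-I)},\qquad H=H_1+H_2,\\
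H_1=\theta se^{s^2/L^4}f_1[P],\qquad f_1=m_1\,\ch\,e^{-s\nu/2}-e^{-\nu^2},\\
H_2=\vartheta se^{s^2}f_2[P],\qquad f_2=k\,\ch\,e^{-s\bar{\nu}/2}.
\end{gather}
Both $\Xi$ and $F$ are analytic near the strip and bounded on it. We have $F(0)=I$ and $F'(0)=\theta((m_1\ch)[P]-I)+\vartheta(k\,\ch)[P]$. By \eqref{eq:m1} and \eqref{eq:m2}, $\Tr\{\varrho F'(0)\}=-\theta\delta+\vartheta y$. Together with \eqref{eq:gainXi}, this gives
\begin{equation}
\xi=bL(1+\delta)-2\theta\delta+2\vartheta y+o(\Delta_0).
\label{eq:gain}
\end{equation}

On the two lines $s=it$ and $s=1+it$, the definitions give the pointwise bounds
\begin{align}
|f_1|^2&\lesssim(1+t^2)e^{2\nu_1}w,&|f_1|^2e^{\nu/2}/\ch&\lesssim(1+t^2)e^{\nu_1}w,\\
|f_2|^2&\lesssim e^{2\nu_2}k,&|f_2|^2e^{\nu/2}/\ch&\lesssim e^{\nu_2}k,
\end{align}
as well as $|f_i|+|f_i'|\lesssim(1+|t|)\exp(\nu_i-\frac12\big||\nu|-\nu_i\big|)$. We also have $\theta e^{\nu_1}\leq2L^{-10}$, $\vartheta e^{\nu_2}\leq L^{-1/4}$, and $(1+t^2)e^{-t^2/L^4}\lesssim L^4$. Hence \eqref{eq:m1}, \eqref{eq:m3}, and \eqref{eq:small} show that on both lines
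\begin{equation}
\|H\|\lesssim L^{-1/4},\qquad\|H\|_\rho\lesssim L^{-1/4}\sqrt{d_0},\qquad\|\rh F_0H\|_2^2\lesssim\|\rh H\|_2^2\lesssim L^{-1/4}\min\{1,|s|^2\}\,\Delta_0 .
\label{eq:H}
\end{equation}
In the last chain we used $\rh F_0=e^{\theta g(\hat{X}-I)}\rh$.

\subsection{Verification of the hypotheses of Lemma~\ref{lem:interp}}

For $s=it$ the operator $F_0$ is unitary and $H$ is anti-Hermitian. Therefore
\begin{equation}
FF^\dag=I+F_0HH^\dag F_0^\dag\leq I_A\otimes(I+Y),\qquad Y=2\Tr_A\{F_0HH^\dag F_0^\dag\}.
\end{equation}
Take $V_t=V(I+Y)^{-1/2}F$, which is a contraction, and $\Xi_t=\Xi(it)(I+Y)^{1/2}$. For $j\geq1$ we have $\|\Phi_j(it)\rho^{-1/2}\|\lesssim b\ln L$, and so $\sum_jq_j^{-1}\Phi_j^\dag\Phi_j\lesssim\rho$. By \eqref{eq:H},
\begin{equation}
\|\Xi_t\|_2^2\leq1+O(\Tr\{\rho Y\})\leq1+o(\Delta_0)\,t^2 .
\end{equation}
Condition (a) therefore holds with $r=o(\Delta_0)$.

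Condition (b) is the content of the next lemma, which we prove in Appendix~\ref{app:cost}.

\begin{lemma}
\label{lem:cost}
For every real $t$ there is a $\gamma=O(bL^3)$ such that all $\sigma\in\mathcal{S}$ satisfy
\begin{equation}
\cost_\gamma(\Omega(1+it),\sigma)\leq a\left[1-\theta\delta-\tfrac12\theta\kappa-\tfrac15bD_0+o(\Delta_0)\cosh t\right].
\end{equation}
\end{lemma}

For small $p$ we may thus apply Lemma~\ref{lem:interp} with $c=\ln a-\theta\delta-\frac12\theta\kappa-\frac15bD_0$ and $r=o(\Delta_0)$. By the choice of $\theta$ we have $(bL-\theta)\delta\geq\frac12bL|\delta|$. Using \eqref{eq:gain},
\begin{equation}
c-\xi+2r=-h(b)-(bL-\theta)\delta-\tfrac12\theta\kappa-\tfrac15bD_0-2\vartheta y+o(\Delta_0)\leq-h(b)-\tfrac15\Delta_0+o(\Delta_0).
\end{equation}
The right side is at most $-h(b)$ once $p$ is below an absolute constant $p_0$. This proves Lemma~\ref{lem:channel}.

\section{Proof of Lemma~\ref{lem:cost}}
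\label{app:cost}

Fix $s=1+it$ and $\sigma\in\mathcal{S}$, and recall that $\Omega=\Phi F$. Put $u=e^{sL/2}$, so that $b^2|u|^2=ab$, and put $\Psi=P_1+e^{s\nu_1/2}(P_2-P_1)$. Then \eqref{eq:Phi} becomes
\begin{equation}
\Phi=\lambda J\rh+\Phi^\circ,\qquad\Phi^\circ=\left[bJ\Psi+bu(\sM-JP_2)\right]\rh .
\label{eq:Phi2}
\end{equation}
The bound on $\|P_i\|$ and \eqref{eq:approx} give
\begin{equation}
\|b\Psi\|\lesssim\sqrt{b}\,L^{-5},\qquad\|b\Psi\rh-b\rh X\|_2\lesssim L^{-5}\sqrt{bd},\qquad\|\Phi\rho^{-1/2}\|\lesssim1 .
\label{eq:Psi}
\end{equation}

Let $\mathcal{R}(x)$ denote any operator of the form $\rh Y_1+Y_2\rh$ with $\|Y_1\|_2,\|Y_2\|_2\lesssim x$. This class is closed under adjoints. It is closed under multiplication by $X$ on either side, because $\rh X=\hat{X}\rh$. For any operator $N$,
\begin{equation}
|\Tr\{\mathcal{R}(x)N\}|\lesssim x\|N\|_\rho .
\label{eq:pair}
\end{equation}
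By placing the blocks with $r_i\geq r_j$ in $Y_1$ and the others in $Y_2$, we see that $\rh f[P]\rh=\mathcal{R}(x)$ with $x^2=\int e^{-|\nu|}|f|^2d\mu$. In particular,
\begin{equation}
\Theta\equiv\rh(P-P_2)\rh=\mathcal{R}(e^{-\nu_2/2}\sqrt{y}),\qquad\rh(P_2-P_1)\rh=\mathcal{R}(e^{-\nu_1/2}\sqrt{y}).
\label{eq:Theta}
\end{equation}

\subsection{The filter}

Put $N=F-I=(F_0-I)+F_0H$ and $\zeta=e^{-\theta g}$, and note that $|\theta g|\lesssim bL^3$. The function $e^{\theta g(x-1)}-x-\zeta(1-x)$ vanishes at $x=0$ and $x=1$. On the spectrum of $X$ it is therefore $x-x^2$ times a function of size $O(bL^3)$. By \eqref{eq:approx} and \eqref{eq:approx2}, $\rh F_0$ is within $O(bL^3\sqrt{d})$ of $\rh(\sigma+\zeta\ts)$ in the norm $\|\cdot\|_2$. With \eqref{eq:H}, this gives
\begin{equation}
\|\rh N-(\zeta-1)\rh\ts\|_2^2=o(\Delta),\qquad\text{and hence}\qquad\|\rh N\sigma^{1/2}\|_2^2=o(\Delta).
\label{eq:F1}
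\end{equation}
Next, $\|H\sigma\rh\|_2\lesssim\|H\rh\|_2+\|H\|\sqrt{d}$ by \eqref{eq:approx}. Also $\|(F_0-I)\sigma\rh\|_2\lesssim bL^3\|(X-I)\sigma\rh\|_2\lesssim bL^3\sqrt{d}$. Combining these bounds with \eqref{eq:H} and \eqref{eq:F1},
\begin{equation}
\|N\sigma\|_\rho\lesssim L^{-1/4}\sqrt{d}.
\label{eq:F2}
\end{equation}

Finally, Taylor expansion of $F_0$ gives
\begin{equation}
N-\theta g(X-I)-H=(X-I)\left[e_2(X)(X-I)+e_1(X)H\right]
\end{equation}
for power series $e_j$ with $\|e_j(\hat{X})\|\lesssim(bL^3)^j$. For any operator $Y$,
\begin{equation}
\Tr\{\sigma\rho(X-I)e_j(X)Y\}=\Tr\big\{\big[\sigma^{1/2}\rh(\hat{X}-I)\big]\,e_j(\hat{X})\,\big[\rh Y\sigma^{1/2}\big]\big\}.
\end{equation}
The first bracket is $\approx0$. The second is $\approx0$ for $Y=X-I$, and it has norm $O(\sqrt{\Delta})$ for $Y=H$. Therefore
\begin{equation}
\Tr\{\sigma\rho N\}=\Tr\{\sigma\rho\,(\theta g(X-I)+H)\}+o(\Delta).
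\label{eq:F3}
\end{equation}

\subsection{The first term of the cost}

By \eqref{eq:Phi2}, with $\re Y=(Y+Y^\dag)/2$,
\begin{equation}
\Phi^\dag\Phi=\rh\left[(\lambda+b\Psi)^\dag(\lambda+b\Psi)+2b\re\big(\bar{u}(P-P_2)(\lambda+b\Psi)\big)+ab\,(2P-PP_2-P_2P+P_2^2)\right]\rh .
\label{eq:gram}
\end{equation}
By \eqref{eq:approx}, \eqref{eq:approx2}, and \eqref{eq:Theta}, each of $\rh P\rh$, $\rh P_2\rh$, $\rh\Psi\rh$, $\rho X$, and $\rho X^2$ equals $X\rho+\mathcal{R}(\sqrt{d})$.

In each product in \eqref{eq:gram}, or in its adjoint, we replace the rightmost factor $P_2\rh$ or $\Psi\rh$ by $\rh X$. By \eqref{eq:approx} and \eqref{eq:Psi}, the total error is $\mathcal{R}(b\ln L\sqrt{d})$. The middle term of \eqref{eq:gram} becomes $2b\re(\bar{u}\,\Theta(\lambda+bX))$, which is $\mathcal{R}(\vartheta\sqrt{y})$. Since $2\lambda b+b^2+ab=a-\lambda^2$, we conclude that
\begin{equation}
\Phi^\dag\Phi=a\rho+(a-\lambda^2)(X-I)\rho+\mathcal{R}\big(b\ln L\sqrt{d}+\vartheta\sqrt{y}\big).
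\end{equation}

Now multiply by $N\sigma$ and take the trace. The second term contributes $O(b\sqrt{d\Delta})$, by \eqref{eq:approx2} and \eqref{eq:F1}. The third contributes $O(bdL^{-1/4}\ln L+b\sqrt{dy})$, by \eqref{eq:pair} and \eqref{eq:F2}. Both are $o(\Delta)$. Furthermore $\|\Phi N\sigma^{1/2}\|_2^2=o(\Delta)$, by \eqref{eq:Psi} and \eqref{eq:F1}. With \eqref{eq:F3} we arrive at
\begin{equation}
\|\Omega\sigma^{1/2}\|_2^2=\|\Phi\sigma^{1/2}\|_2^2+2a\re\Tr\{\sigma\rho\,(\theta g(X-I)+H)\}+o(\Delta).
\label{eq:first}
\end{equation}

\subsection{The second term of the cost}

We first prove that
\begin{equation}
\|\Phi^\circ\ts^{1/2}\|_2^2\leq bD+o(\Delta).
\label{eq:noise}
\end{equation}
Put $v=\rh\ts^{1/2}$. By \eqref{eq:approx2} and \eqref{eq:Psi}, $\|b\Psi v\|_2^2=o(\Delta)$. For the other part of $\Phi^\circ$ we have
\begin{equation}
\|(\sM-JP_2)v\|_2^2=2D-\|P_2v\|_2^2-2\re\Tr\{\Theta Z\ts\},\qquad Z=\rho^{-1/2}P_2\rh=(m_2e^{-\nu/2})[P].
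\label{eq:noise2}
\end{equation}
By \eqref{eq:m3} and \eqref{eq:small}, $\|Z\|\lesssim e^{\nu_2/2}$ and $\|Z-X\|_\rho\lesssim e^{\nu_2/2}\sqrt{d}$. Then \eqref{eq:approx} gives $\|Z\ts\|_\rho\lesssim e^{\nu_2/2}\sqrt{d}$. By \eqref{eq:pair} and \eqref{eq:Theta}, the last term of \eqref{eq:noise2} is $O(\sqrt{dy})$.

It remains to bound $\|P_2v\|_2^2$ from below. Let $\tau\in\mathcal{S}$ attain $\kappa$, so that $\|\tau-P_2\|_\rho^2\lesssim\kappa+y\lesssim d$. Put $\epsilon=|\delta|+\sqrt{d(\kappa+y)}$. Since $P_2v\approx0$ and $\Tr\{v^\dag\tau\tilde{\tau}v\}\leq\kappa$,
\begin{equation}
\|P_2v\|_2^2=\|\tau v\|_2^2+O(\epsilon)=\Tr\{v^\dag\tau v\}+O(\epsilon).
\end{equation}
Every Hermitian $Y$ with $\Tr\{\rho Y\}=1$ satisfies
\begin{equation}
2\Tr\{v^\dag Yv\}=\Tr\{\rho\sigma\ts\}+\big(1-\|Y\|_\rho^2\big)+\|Y\rh-\rh\sigma\|_2^2 .
\end{equation}
We compare $Y=\tau$ with $Y=P_2$. The middle term is $O(\epsilon)$ for both. The two norms in the last term are $O(\sqrt{d})$, and they differ by $O(\sqrt{\kappa+y})$. Hence
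\begin{equation}
\Tr\{v^\dag\tau v\}=\Tr\{v^\dag P_2v\}+O(\epsilon)=D+\Tr\{\sigma\Theta\}+O(\epsilon),
\end{equation}
where we used $\Tr\Theta=0$. As $m_1(1-m_2)=0$, we have $\Tr\{\sigma\Theta\}=\langle\sigma-P_1,((1-m_2)/\ch)[P]\rangle=O(\sqrt{dy})$. So the left side of \eqref{eq:noise2} equals $D+O(\epsilon)$, and \eqref{eq:noise} follows from \eqref{eq:absorb}.

We now choose $\gamma$. By \eqref{eq:Psi}, \eqref{eq:F1}, and \eqref{eq:noise}, the following hold up to errors of Hilbert--Schmidt norm $o(\sqrt{\Delta})$:
\begin{equation}
\Omega=\Phi^\circ+\lambda J\rh(\sigma+\zeta\ts),\qquad I\otimes\Omega_0=\tfrac12\left[b+\lambda(1+\zeta)\right]J\rh .
\end{equation}
The second relation follows from the first because $\Tr_A\sigma=\Tr_A\ts=I$. Define $\gamma$ by
\begin{equation}
1-\gamma=\frac{2\lambda\zeta}{b+\lambda(1+\zeta)} .
\end{equation}
Then $\gamma=O(bL^3)$, and $\gamma$ does not depend on $\sigma$. Up to an error of the same size as before, $\Omega^{(\gamma)}=\Phi^\circ+\lambda(1-\zeta)J\rh\sigma$. Since $\rh\sigma\ts^{1/2}\approx0$,
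\begin{equation}
\|\Omega^{(\gamma)}\ts^{1/2}\|_2^2=\|\Phi^\circ\ts^{1/2}\|_2^2+o(\Delta).
\label{eq:second}
\end{equation}

\subsection{Adding the two terms}

From $\sigma+\ts=I$, \eqref{eq:m2}, and \eqref{eq:Phi} we obtain the exact formula
\begin{equation}
\|\Phi\sigma^{1/2}\|_2^2+\|\Phi^\circ\ts^{1/2}\|_2^2=\lambda^2+2\lambda b\re\langle\sigma,(\varphi_s/\ch)[P]\rangle+b^2\int|\varphi_s|^2d\mu+ab\left(2-\int d\mu\right).
\end{equation}
By convexity, $b^2|\varphi_s|^2\leq b^2m_1+ab(1-m_1)$. Also $\langle\sigma,(1/\ch)[P]\rangle=1-D$ and $\lambda^2+\lambda b+2ab=a$. The right side is therefore at most
\begin{equation}
a-2\lambda bD+\lambda b\delta+2\lambda b\re\langle\sigma,((\varphi_s-1)/\ch)[P]\rangle .
\end{equation}
The cost \eqref{eq:cost} contains a further $\frac74\|\Phi^\circ\ts^{1/2}\|_2^2$, which we bound by \eqref{eq:noise}. Combining this with \eqref{eq:first} and \eqref{eq:second} gives
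\begin{equation}
\cost_\gamma(\Omega,\sigma)\leq a-\tfrac14bD+a\Lambda+o(\Delta),
\label{eq:total}
\end{equation}
where
\begin{align}
\Lambda&=2\re\Tr\{\sigma\rho\,(\theta g(X-I)+H_1)\}+\vartheta\re\langle\sigma,f_3[P]\rangle,\\
f_3&=2se^{s^2}k\,e^{(\nu-s\bar{\nu})/2}+\frac{2\lambda}{a}L^{-1/4}\,\frac{\varphi_s-1}{\ch}.
\end{align}
The first part of $f_3$ comes from $H_2$ through \eqref{eq:m2}. Since $e^{L/2}=L^{1/4}e^{\nu_2/2}$, we have
\begin{equation}
|f_3|\lesssim(1-m_1)\min\{1,e^{(\nu_2-|\nu|)/2}\},\qquad\text{and so}\qquad\|f_3[P]\|_\rho^2\lesssim y .
\label{eq:f3}
\end{equation}

\subsection{The term $\Lambda$}

We claim that
\begin{equation}
\Lambda\leq-\theta\delta-\tfrac12\theta\kappa+o(\Delta)+o(\Delta_0)\cosh t .
\label{eq:Lambda}
\end{equation}
Let $Y_t=(m_1e^{-it\nu/2})[P]=\rho^{-it/2}P_1\rho^{it/2}$, which is Hermitian. By \eqref{eq:m2},
\begin{equation}
\Tr\{\sigma\rho f_1[P]\}=\langle\sigma,Y_t\rangle-\Tr\{\sigma\rho X\}.
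\end{equation}

We first record estimates that hold for all $t$. We have $1-\|X\|_\rho^2=\delta+\int(m_1-e^{-2\nu^2})\,d\mu=O(d_0)$. So \eqref{eq:square} gives
\begin{equation}
-O(d)\leq\langle\sigma,X\rangle-1\leq O(d_0).
\label{eq:L1}
\end{equation}
Next, $\Tr\{\sigma\rho X\}-\langle\sigma,X\rangle$ and $\langle\sigma,Y_t-X\rangle$ both have the form $\langle\sigma,f[P]\rangle$, with $f=e^{-\nu^2}\tanh(\nu/2)$ and $f=m_1e^{-it\nu/2}-e^{-\nu^2}$, respectively. We write
\begin{equation}
\langle\sigma,f[P]\rangle=\langle\sigma-X,f[P]\rangle+\int e^{-\nu^2}f\,d\mu
\end{equation}
and note that only the even part of $f$ contributes to the integral. The same splitting applies to $f_3$. By \eqref{eq:small} and \eqref{eq:f3},
\begin{equation}
|\Tr\{\sigma\rho X\}-\langle\sigma,X\rangle|\lesssim\sqrt{dd_0},\qquad|\Tr\{\sigma\rho f_1[P]\}|\lesssim(1+t^2)\sqrt{dd_0},\qquad|\langle\sigma,f_3[P]\rangle|\lesssim\sqrt{dd_0}.
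\label{eq:L2}
\end{equation}

\emph{The case $|t|\leq\sqrt{L}$.} Here $|g-s|\lesssim|s|^3L^{-4}$ and $|e^{s^2/L^4}-1|\lesssim|s|^2L^{-4}$. By \eqref{eq:L1} and \eqref{eq:L2}, replacing $g$ by $s$ and $e^{s^2/L^4}$ by one changes $\Lambda$ by $O(\theta L^{-3/2}d)=o(\Delta)$. After this replacement, the first term of $\Lambda$ is $2\theta\re[s(\langle\sigma,Y_t\rangle-1)]$. The inner product is real and $\re s=1$, so by \eqref{eq:square} this term equals $-\theta(\delta+\kappa_t)$, where
\begin{equation}
\kappa_t=\Tr\{\rho\sigma\ts\}+\|\sigma-Y_t\|_\rho^2+\int m_1(1-m_1)\,d\mu .
\end{equation}
Conjugation by $\rho^{it/2}$ preserves $\mathcal{S}$ and the norm $\|\cdot\|_\rho$, and so $\kappa_t\geq\kappa$. For the second term of $\Lambda$ we write $\sigma=(\sigma-Y_t)+Y_t$ and use \eqref{eq:f3}:
\begin{equation}
\vartheta|\langle\sigma,f_3[P]\rangle|\lesssim\vartheta\left(\sqrt{\kappa_ty}+\kappa_t\right)=o(\theta\kappa_t+\vartheta y).
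\end{equation}
The last step uses $\vartheta/\theta\leq2L^{-3/4}$. This proves \eqref{eq:Lambda} in the first case.

\emph{The case $|t|>\sqrt{L}$.} We use $\re g\geq0$, $|g|\lesssim L^2$, and $|s|^3e^{-t^2/L^4}\lesssim L^6$. The upper bound in \eqref{eq:L1}, together with \eqref{eq:L2}, gives
\begin{equation}
\Lambda+\theta\delta+\tfrac12\theta\kappa\leq O\big(bL^7\sqrt{dd_0}\big)\leq\frac{bd}{L}+O(bL^{15}d_0).
\end{equation}
Since $\cosh t\geq\frac12e^{\sqrt{L}}$, the right side is $o(\Delta)+o(\Delta_0)\cosh t$. This proves \eqref{eq:Lambda} in the second case.

Finally, insert \eqref{eq:Lambda} into \eqref{eq:total}. We have $\Delta\leq bD+\Delta_0$, and for small $p$ we have $-\frac14bD+o(bD)\leq-\frac15abD_0$. This proves Lemma~\ref{lem:cost}.

\end{document}
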